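# A Short Proof of Semi-Honest Security for Sublinear Time Differentially Private Median Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Böhler and Kerschbaum gave a two-party protocol that prunes two confidential data sets and samples a median of the remainder with the exponential mechanism. We give a short proof of their security theorem. As in their paper, the parties are semi-honest, garbled circuits are assumed secure, and the ideal functionality tells each party which part of its data survives pruning. We correct a few slips in the pseudocode and require enough precision to make the sampling error negligible.**

**The proof shows that a party sees only the binary digits of one block number, one uniformly random string, and the output. A single counting formula identifies the output distribution, with or without duplicates. The only imported result is that garbled circuits can replace trusted circuit evaluations.**

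## I. Introduction

Two organizations may want to know a typical salary or claim size across their joint records without handing those records over. Secure computation hides the inputs, but an exact median is itself somebody's record. Böhler and Kerschbaum [6] therefore compute a randomized median. Their protocol shrinks the inputs with the pruning of Aggarwal et al. [1], merges and secret shares the survivors, and samples from the exponential mechanism [14]. Their main theorem [6, Theorem 4] states that these steps securely implement the corresponding ideal functionality against semi-honest parties.

Their proof follows the layers of the protocol. It imports the simulation lemma of [1] and adapts it to partial pruning by contradiction. It then invokes results on shared intermediate state, on secret sharing, and on conversion between shares and garbled circuits. Two further theorems identify the output distribution, first for distinct data and then for duplicates.

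We instead write down a party's whole view at once. Our contributions are

- a proof of the security theorem that uses two elementary lemmas and the generic security of garbled circuits, and none of the other results just listed,
- a closed form for what pruning reveals, namely the leading bits of the number of $A$'s padded entries below the joint median,
- an explicit bound on the error caused by rounding and rejection sampling.

Section II describes the claim, and Section III fixes notation. Section IV proves the two lemmas. Section V gives the protocol and the security proof. Section VI derives privacy, accuracy and cost. Section VII credits earlier work, and Section VIII concludes.

## II. Problem Description

Parties $A$ and $B$ hold data sets $D_A$ and $D_B$. We must show that the protocol samples from the right distribution, and that each party's view can be simulated from its input and its ideal output.

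In [6] the ideal functionality includes ideal pruning, so a party learns its own pruned list. The simulator in [6, Appendix G] is accordingly given the median of that list. List entries are tagged with their positions, so knowing the pruned list is the same as knowing *where* it lies in one's own sorted input. We record this location as a single number $t$. Our functionality thus reveals no more than that of [6]. Appendix B shows that the theorem becomes false if $t$ is withheld.

## III. Preliminaries

### A. Notation

Data sets are multisets over an integer range $\mathcal U$, translated so that $\min\mathcal U=0$. The public parameters include $\epsilon>0$, a rank $k\ge1$, and a number $s$ of pruning steps. For the median, $k=\lceil(|D_A|+|D_B|)/2\rceil$. We set
$$K=2^{\lceil\log_2k\rceil},\qquad w=K/2^s,\qquad 0\le s\le\log_2K .$$

The inputs are padded as in [1, 6]. Each party keeps its $k$ smallest records, filling up with $+\infty$ if it has fewer. Then $A$ adds $K-k$ copies of $+\infty$, and $B$ adds $K-k$ copies of $-\infty$. Both sort, and ties are broken by tagging each entry with its owner and position. This gives $2K$ distinct entries
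$$a_1<\dots<a_K,\qquad b_1<\dots<b_K .$$
Let $\mu$ be the $K$-th smallest of them. If there are at least $k$ records, then $\mu$ has the value of the $k$-th smallest, since exactly $K-k$ entries are $-\infty$. We cut each list into $2^s$ consecutive *blocks* of $w$ entries, numbered from $0$.

### B. Exponential Mechanism

**Definition 1** (Median mechanism [6, 12, 14]). *Let $D$ have $2w$ elements, of which $\mathrm{rank}_D(x)$ are smaller than $x$. The mechanism $\mathcal M(D)$ outputs $x\in\mathcal U$ with probability proportional to $\exp(\epsilon\,u(D,x))$, where*
$$u(D,x)=-\min\{\,|j-w| : \mathrm{rank}_D(x)\le j\le \mathrm{rank}_D(x+1)\,\}.$$

### C. Secure Computation

A party's *view* consists of its input, its random choices, and the messages it receives. The security parameter is $\lambda$.

**Definition 2** (Semi-honest security [8]). *A protocol implements a functionality $\mathcal F$ with error $\eta$ if each party $P$ has an efficient simulator such that, for all inputs, efficient distinguishers have advantage at most $\eta+\mathrm{negl}(\lambda)$ between*

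- *$P$'s real view together with both real outputs, and*
- *the simulator's result on $P$'s input and $P$'s output from $\mathcal F$, together with both outputs of $\mathcal F$.*

*The implementation is* secure *if $\eta$ is negligible.*

We import one generic result. It combines the security of Yao's protocol [13] with the composition theorem [8, Section 7.3.1].

**Fact 1** (Garbled circuits). *Assume that semi-honest oblivious transfer exists. Suppose an efficient protocol securely implements a functionality using sequential calls to a trusted party that evaluates public polynomial-size circuits. Then it still does so when every call is replaced by Yao's garbled circuit protocol.*

## IV. Building Blocks

### A. Utility by Counting

Let $D$ consist of $d_1\le\dots\le d_{2w}$. Let $L(x)$ count its elements that are $\le x$, and let $G(x)$ count those that are $\ge x$. Then $\mathrm{rank}_D(x+1)=L(x)$ and $\mathrm{rank}_D(x)=2w-G(x)$. Since $-u(D,x)$ is the distance from $w$ to the interval between these two ranks,
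$$u(D,x)=\min\{w,\,L(x),\,G(x)\}-w. \tag{1}$$

Put $d_0=\min\mathcal U$ and $d_{2w+1}=\max\mathcal U$, without counting them as elements of $D$. For $0\le i\le 2w+1$ define integer intervals, called *cells*, and their sizes:
$$C_i=\begin{cases}[d_i,d_{i+1})& i<w\\ \{d_w\}& i=w\\ (d_{i-1},d_i]& i>w\end{cases}
\qquad
gap(i)=\begin{cases}d_{i+1}-d_i& i<w\\ 1& i=w\\ d_i-d_{i-1}& i>w.\end{cases}$$
The cells partition $\mathcal U$ from left to right. Duplicates merely make some of them empty. Let $utility(i)=\min\{i,\,2w+1-i\}-w$. The functions $gap$ and $utility$ are those computed in [6, Algorithm 3].

**Lemma 1** (Cells). *If $x\in C_i$, then $u(D,x)=utility(i)$.*

*Proof:* If $i<w$, then $L(x)=i$ and $G(x)\ge w$. If $i>w$, then $G(x)=2w+1-i\le w$ and $L(x)\ge w$. If $i=w$, both counts are at least $w$. Apply (1). ■

### B. Pruning as Binary Search

In a pruning step, the parties compare the lower medians $m_A,m_B$ of their current lists and learn the bit $c=[m_A<m_B]$. If $c=1$, then $A$ keeps its upper half and $B$ its lower half. If $c=0$, they keep the opposite halves.

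Let $\tau\in\{0,\dots,K-1\}$ be the number of $A$'s entries below $\mu$, and let
$$t=\lfloor\tau/w\rfloor .$$

**Lemma 2** (Pruning). *The $s$ comparison bits are the binary digits of $t$. Afterwards $A$ holds its block $t$, and $B$ holds its block $2^s-1-t$.*

*Proof:* The $K-1$ entries below $\mu$ are $a_1,\dots,a_\tau$ and $b_1,\dots,b_{K-1-\tau}$. So for $1\le i<K$ exactly one of $a_i$ and $b_{K-i}$ is below $\mu$, and
$$a_i<b_{K-i}\iff i\le\tau .$$
Suppose $A$ holds the positions $(p,\,p+q]$ and $B$ holds the mirrored positions $(K-p-q,\,K-p]$, with $p\le\tau<p+q$. This is true initially with $p=0$ and $q=K$. The next step compares $a_i$ with $b_{K-i}$ for $i=p+q/2$, so $c=[\,p+q/2\le\tau\,]$. It replaces $(p,q)$ by $(p+cq/2,\;q/2)$, which preserves the supposition. After $s$ steps, $q=w$ and $p/w$ is the number whose digits are the comparison bits. Now $p\le\tau<p+w$ gives $p/w=t$. ■

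The two blocks contain $a_{\tau+1}$ and $b_{K-\tau}$, the first entries of the two lists that are not below $\mu$. Hence $\mu$ survives, and the entries lost below it are exactly the $K-w$ that precede the blocks. So $\mu$ is the lower median of the $2w$ survivors.

**Definition 3** (Ideal functionality). *On inputs $D_A,D_B$, the functionality $\mathcal F$ computes $t$. It forms the multiset $D^s$ of values in $A$'s block $t$ and $B$'s block $2^s-1-t$, reading $-\infty$ and $+\infty$ as $\min\mathcal U$ and $\max\mathcal U$. It draws $\widehat m\leftarrow\mathcal M(D^s)$ and gives $(t,\widehat m)$ to both parties.*

## V. Security of the Median Protocol

### A. Protocol Description

We restate Algorithms 1–4 of [6], with the corrections in Appendix A. Shares are additive modulo $2^\ell$, weights have $f$ fractional bits, and each random draw makes $\kappa$ attempts. For each $i$, the public weight $W_i$ is an integer in $[0,2^f]$ within distance $1$ of $2^f\exp(\epsilon\cdot utility(i))$.

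**(I) Prune.** The parties perform $s$ pruning steps, with one garbled circuit per comparison.

**(II) MergeAndShare.** $A$ picks a uniform $z_A\in\mathbb Z_{2^\ell}^{2w}$. A garbled circuit merges the surviving values into the sorted vector $d=(d_1,\dots,d_{2w})$, reading $\pm\infty$ as in Definition 3. It gives $z_B=d-z_A$ to $B$.

**(III) SelectionProbability.** Each party $P$ locally computes its shares of all $d_i$, $gap(i)$ and
$$mass(i)=\sum_{h\le i}W_h\cdot gap(h).$$
These are public affine functions of $d$, so $P$ applies the linear part to $z_P$, and only $B$ adds the constant term. Each party also picks a nonce $N_P$ of $2\kappa$ uniform $\ell$-bit words.

**(IV) MedianSelection.** A garbled circuit adds the shares and sets $N=N_A\oplus N_B$. It draws $r\in[0,R)$, where $R=mass(2w+1)$, and finds the first $j$ with $r<mass(j)$. It then draws $y\in[0,gap(j))$. Both parties receive $\widehat m=d_j+y$ if $j<w$, and $\widehat m=d_j-y$ otherwise. They output $\widehat m$ and the number formed by the comparison bits.

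To draw from $[0,M)$, the circuit takes $\kappa$ unused words of $N$ and truncates each to the bit length of $M$. It returns the last one that is below $M$, and aborts if there is none. Each attempt succeeds with probability at least $1/2$. So a draw aborts with probability at most $2^{-\kappa}$ and is otherwise uniform.

### B. Security

**Theorem 1** (Security; Theorem 4 of [6]). *Assume that semi-honest oblivious transfer exists. Let $f,\kappa\ge1$ and $2^\ell>2^f|\mathcal U|$, with $k,\ell,\kappa$ polynomially bounded in $\lambda$. Then steps (I)–(IV) implement $\mathcal F$ in the semi-honest model with error*
$$\eta=|\mathcal U|\,2^{-f}+2^{1-\kappa}.$$
*In particular, the implementation is secure for $f=\lambda+\lceil\log_2|\mathcal U|\rceil$ and $\kappa=\lambda$.*

*Proof:* First let a trusted party evaluate the circuits, and fix the inputs. By Lemma 2, the comparison bits spell $t$ and the vector $d$ is sorted $D^s$.

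*The output.* Step (IV) recovers the true values, gaps and masses, since none exceeds $2^f|\mathcal U|<2^\ell$. So $\widehat m=S(d,N)$ for a fixed function $S$, whose value may be "abort". With exactly uniform draws, cell $C_j$ is chosen with probability $W_j\,gap(j)/R$, and each of its points with probability $W_j/R$. By Lemma 1, this is $\mathcal M(D^s)$ with rounded weights.

Rounding changes each of the $|\mathcal U|$ weights $2^f\exp(\epsilon\,u(D^s,x))$ by at most $1$, and their sum is at least $2^f$. For nonzero nonnegative vectors $v,v'$, the triangle inequality bounds the statistical distance of their normalizations by $\|v-v'\|_1/\|v\|_1$. So rounding costs at most $|\mathcal U|2^{-f}$, and the two draws cost at most $2\cdot2^{-\kappa}$. Thus $S(d,N)$ is within statistical distance $\eta$ of $\mathcal M(D^s)$.

*The view.* Besides its input, party $P$ sees only
$$\text{the digits of }t,\qquad (z_P,N_P),\qquad \widehat m .$$
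For either $P$, the map $(z_A,N_A,N_B)\mapsto(z_P,N_P,N)$ is a bijection. Hence $(z_P,N_P)$ is uniform and independent of $N$, and therefore of $\widehat m=S(d,N)$. Given $(t,\widehat m)$, the simulator writes down the digits of $t$, a fresh uniform pair $(z_P,N_P)$, and $\widehat m$. This reproduces the joint distribution of view and outputs exactly, for the functionality $\widetilde{\mathcal F}$ that returns $(t,S(d,N))$ with uniform $N$.

By Fact 1, the protocol with garbled circuits securely implements $\widetilde{\mathcal F}$. Replacing $\widetilde{\mathcal F}$ by $\mathcal F$ changes the ideal distribution by at most $\eta$. ■

## VI. Consequences

The proof of Theorem 1 is complete. This section records what it gives for privacy, accuracy and cost.

### A. Privacy

Following [9], the privacy guarantee of [6] is restricted to PRUNE-*neighbors*: data sets that differ by adding or removing one record and have the same pruning result. This can mean equal comparison bits or equal pruned lists. We cover both readings, using computational differential privacy [15].

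**Corollary 1** (Privacy). *In Theorem 1, let $\eta$ be negligible and $\epsilon$ constant. Suppose $D_B$ and $D_B'$ differ by adding or removing one record, are run with the same public parameters, and give the same $t$ against $D_A$. Then every efficient distinguisher $\mathcal A$ satisfies*
$$\Pr[\mathcal A(\mathrm{view}_A(D_A,D_B))=1]\le e^{2\epsilon}\Pr[\mathcal A(\mathrm{view}_A(D_A,D_B'))=1]+\mathrm{negl}(\lambda).$$
*If the pruned lists are also equal, the factor is $1$. The same holds with the parties exchanged.*

*Proof:* By Theorem 1, it suffices to compare the two ideal distributions of $\widehat m$. They coincide if the pruned lists do. In general, the padded lists differ by replacing at most one value. So the prefix of values $\le x$ and the suffix of values $\ge x$ change in length by at most $1$, and so do their intersections with a fixed block. By (1), every utility changes by at most $1$. Each weight and the normalizing sum therefore change by a factor of at most $e^\epsilon$. ■

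The sensitivity $1/2$ used in [6] suggests the factor $e^\epsilon$. At a fixed padded size, however, an added record displaces another entry. Appendix B shows that $e^{2\epsilon}$ cannot be improved when only the comparison bits agree. Running the protocol with $\epsilon/2$ gives the factor $e^\epsilon$.

### B. Accuracy and Runtime

The pruning bound of [6, Theorem 3] follows from (1) by the same worst-case count as in that paper.

**Corollary 2** (Accuracy). *Let $n=2K$ be the padded size, let $0<\alpha<1$, and suppose $\Lambda=\ln\frac{\alpha(|\mathcal U|-1)}{1-\alpha}>0$. If $s\le\log_2(\epsilon n)-\log_2\Lambda-1$, then the output $\widehat m$ of $\mathcal F$ lies in $[\min D^s,\max D^s]$ with probability at least $\alpha$.*

*Proof:* The condition says $\epsilon w\ge\Lambda$. By (1), the point $d_w$ has weight $1$, and the points outside the interval have total weight at most $(|\mathcal U|-1)e^{-\epsilon w}\le(1-\alpha)/\alpha$. ■

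Take the largest $s\le\log_2K$ meeting this condition, or $s=0$ if there is none. Then $w\le\max\{1,2\Lambda/\epsilon\}$, which is $O(\log|\mathcal U|)$ for fixed $\epsilon$ and $\alpha$. After local sorting and padding, the protocol uses $s$ comparisons, a bitonic merger [10] with $O(w\log 2w)$ comparators, and $O(w+\kappa)$ further word operations.

## VII. Related Work

*The protocol and its proof:* The protocol, the functions $gap$ and $utility$, and the security theorem are due to Böhler and Kerschbaum [6]. Their proof is the closest earlier work, and we know of no shorter one. Böhler's dissertation [5] continues this line of research; we have not compared our argument with its proofs. Keller et al. [11] treat private quantiles with a different protocol in a malicious two-server model. They also make intermediate disclosures part of the ideal functionality.

*Pruning:* Aggarwal et al. [1] introduced the secure pruning procedure. Their simulator rests on the fact that comparing $m_A$ with $m_B$ amounts to comparing $m_A$ with the joint median. Lemma 2 is the positional form of that fact. The number $\tau$ is known in parallel merging as a *co-rank*, and finding it by binary search goes back to Akl and Santoro [2]; see also Odeh et al. [16] and Siebert and Träff [17]. We use this viewpoint to read the pruning transcript off a block number.

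*Sampling:* The quantity $\min\{L(x),G(x)\}$ in (1) is one-dimensional Tukey depth [18], a familiar score for the exponential mechanism (e.g., [3]). Sampling a private median by choosing an interval and then a uniform point is also well known [4, 7]. Simulating masked values by uniform strings is standard [8]. Our contribution is to combine these ideas into one direct proof for the protocol of [6].

## VIII. Conclusion

With trusted circuit evaluation, a semi-honest party in the median protocol sees a block number, an independent uniform string, and a sample. Binary search explains the first, a bijection the second, and a counting formula the third. Given oblivious transfer and sufficient precision, the generic security of garbled circuits then yields the theorem.

## Appendix

### A. Reading the Pseudocode

Section V-A corrects or makes explicit the following points in [6].

1. Algorithm 4 draws $r$ from $[0,R+1)$. The value $r=R$ selects no index, so we use $[0,R)$.
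2. Algorithm 7 returns its last candidate even if that candidate was rejected. We return the accepted one.
3. Algorithm 3 draws nonces from a range of the size of $\mathcal U$. Rejection sampling below $R$ needs uniform words at least as long as $R$, so we use $\ell$-bit words.
4. We use the merging circuit through its specification, which is to return the sorted union.
5. Infinite padding values must be finite before gaps are computed. We read them as the endpoints of $\mathcal U$.

The experiments in [6] fix $\ell=64$ and $\kappa=20$. For fixed parameters, $\eta$ is a fixed number that must be evaluated for the universe at hand.

### B. Two Limits of the Protocol

*The block number cannot be withheld.* Let $\mathcal U=\{0,1,2\}$, $k=K\ge2$ and $s\ge1$. Let $D_A$ consist of $K$ ones, and let $D_B$ consist of either $K$ zeros or $K$ twos. Then $t=0$ in the first case and $t=2^s-1$ in the second. In both cases the point $1$ has maximal utility, so $\widehat m=1$ with probability at least $1/3$. A simulator given only $D_A$ and $\widehat m$ therefore produces the wrong comparison bits with probability at least $1/6$ in one of the two cases.

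*The factor $e^{2\epsilon}$ is tight.* Let $\mathcal U=\{0,\dots,M\}$ with $M\ge3$, let $k=K=2$, and let $s\in\{0,1\}$. Take $D_A=\{0,M-1\}$, $D_B=\{M\}$ and $D_B'=\{1,M\}$. Both inputs give $\tau=1$, hence the same $t$. By (1), the utility is $0$ on $\{M-1,M\}$ for $D_B$ and on $\{1,\dots,M-1\}$ for $D_B'$. It is $-1$ elsewhere. The two probabilities of the output $M$ thus have ratio
$$e^{\epsilon}\cdot\frac{M-1+2e^{-\epsilon}}{2+(M-1)e^{-\epsilon}},$$
which tends to $e^{2\epsilon}$ as $M\to\infty$.
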